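# A Counting Proof for Data-Driven Connectivity on Graphs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

A connected spanning subgraph of a known graph is drawn from an arbitrary distribution, and we must find a spanning tree of it with few edge queries. Stouras ([Sto22]) gave an adaptive algorithm that is $O(k^2)$ competitive against the optimal non-adaptive strategy on graphs of treewidth $k$. We prove this guarantee by counting the edges of the optimal solution whose endpoints become connected. For a deterministic greedy algorithm, the count takes a few lines and gives ratio $k$. For the original algorithm of [Sto22], the same count gives ratio $2k$.

**Key words:** Graph Connectivity, Adaptive Algorithms, Correlated Distributions, Greedy Algorithms, Treewidth

## 1 Introduction

An algorithm that is run repeatedly on inputs from one source can profit from knowing that source. Data-Driven Algorithm Design ([GR17]) models the source as a distribution and compares an algorithm with the best member of a benchmark class. Chawla et al. ([CGT⁺20]) applied this view to probing problems with correlated outcomes, using benchmark classes of limited adaptivity.

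Stouras ([Sto22]), in a thesis based on work with Fotakis, Gergatsouli, Pipis and Tzamos, considers the case of spanning trees. Some links of a network have failed, testing a link is expensive, and the operator needs a spanning tree of working links. The main result, Theorem 4.4.8, states that a certain recursive algorithm is $O(k^2)$ competitive against the best fixed set of tests, where $k$ is the treewidth. Its proof combines a linear program, a waiting-time analysis for a single cut, and two inductions over a nice tree decomposition.

The closest later work is that of Fotakis et al. ([FGP⁺23]), who replace the tree decomposition by repeated contraction at a vertex of minimum degree. Their proof consists of a waiting-time lemma and an induction. It concerns noisy queries, and bounds their number in terms of the number of edges instead of the non-adaptive optimum. In related models, Ghuge et al. ([GMS26]) approximate the best fixed probing order within a logarithmic factor for every matroid. For independent edges, Diwan et al. ([DHKS26]) show that testing the likeliest useful edge first is an optimal way to determine the connected components.

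### 1.1 Contributions

Our proofs never estimate the time needed to find an edge in a cut. They look at one round of queries, and use linearity of expectation to measure how much of the optimal solution that round contracts. Nothing is contracted twice, so this bounds the total cost. We give two independent applications.

a) Theorem 3.1.1 obtains ratio $k$ with a deterministic greedy algorithm. The proof uses no linear program, no choice of cuts and no induction.

b) Theorem 3.2.1 obtains ratio $2k$ for the algorithm of [Sto22] itself, on every realized graph. This proves Theorem 4.4.8 of [Sto22] as stated, with a linear bound in place of the quadratic one.

Several ingredients come from earlier work. The idea of charging queries to the parallel edges that a contraction removes is from [Sto22, FGP⁺23]. Contraction in rounds goes back to Borůvka ([Bor26]), and its combination with the sparsity of minors appears in [CT76, Mar04]. Querying the element of largest conditional probability is the greedy rule for Min Sum Set Cover ([FLT04, KKM05]). Our contribution is the one-round estimate, inequalities (3.1) and (3.3).

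### 1.2 Organization

Section 2 fixes the model, Section 3 contains both proofs, and Section 4 records further consequences. Appendix A treats distributions that are available only through samples. It is not used in either proof.

## 2 Graph Connectivity

### 2.1 Problem Definition

The *moldgraph* $G=(V,E)$ has $n\ge2$ vertices and $m$ edges, possibly parallel. A hidden *realized graph* $G'$, which we identify with its edge set, is drawn from a distribution $\mathcal D$ over connected spanning subgraphs of $G$. A query on an edge reveals whether it belongs to $G'$. An algorithm must query until the realized edges it has found contain a spanning tree. Its cost is the expected number of queries.

As in the analysis of [Sto22], where the distribution is replaced by a sample, the algorithm is given the list of possible graphs and their probabilities.

### 2.2 Classes of Algorithms Based on Adaptivity

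**Definition 2.2.1.** A *Non-Adaptive* strategy is a fixed set $Q\subseteq E$ that contains a spanning tree of every graph in the support of $\mathcal D$. The minimum size of such a set is $\mathrm{OPT}_{NA}$. An *Adaptive* algorithm may use earlier answers to choose its queries. It is *$c$ competitive* if its cost is at most $c\cdot\mathrm{OPT}_{NA}$.

### 2.3 Tree Decompositions

**Definition 2.3.1.** A *tree decomposition* of $G$ is a rooted tree with a bag $X_u\subseteq V$ at each node $u$. The endpoints of every edge share a bag, and the nodes whose bags contain a given vertex form a nonempty subtree. The *width* is $\max_u|X_u|-1$, and the *treewidth* of $G$ is the least possible width.

Throughout, $k$ denotes the treewidth of $G$.

## 3 Competing with the Non-Adaptive Benchmark

### 3.1 A Greedy Algorithm

Let $F$ be the set of realized edges found so far. An edge of $G$ is *open* while its endpoints lie in different components of $(V,F)$, and it *closes* when they become connected. As in [FGP⁺23], a *super-edge* is the set of all edges of $G$ between two adjacent components.

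> **Algorithm 1: GREEDY**
>
> Start with $F=\emptyset$. While $(V,F)$ is disconnected, perform a *round*:
>
> 1. In each super-edge $B$, choose an edge $e_B$ that is most likely to be realized, given the answers of the earlier rounds.
> 2. Query the chosen edges and add the realized ones to $F$.

**Theorem 3.1.1.** *Algorithm 1 is $k$ competitive against the optimal Non-Adaptive strategy.*

Treewidth enters only through the following standard fact.

**Lemma 3.1.2.** *If $(V,F)$ has $N$ components, there are at most $k(N-1)$ super-edges.*

*Proof of Lemma 3.1.2.* Take a tree decomposition of width $k$. Since a component is connected, the nodes whose bags meet it form a subtree. Order the components by the depth of the top node of this subtree, shallowest first. If $C$ is adjacent to an earlier component $C'$, their subtrees intersect, so the subtree of $C'$ contains the top node of $C$. The bag at that node meets at most $k$ components besides $C$. Thus each component has at most $k$ earlier neighbors, and the first has none. □

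*Proof of Theorem 3.1.1.* Let $Q$ be an optimal Non-Adaptive strategy. Consider a round that starts with $N$ components, and condition on all earlier answers. An open edge $f$ in a super-edge $B$ closes whenever $e_B$ is realized. By the choice of $e_B$,

$$\Pr[f\text{ closes in this round}]\;\ge\;\Pr[e_B\in G']\;\ge\;\Pr[f\in G'].\tag{3.1}$$

Whichever graph is realized, $Q$ contains a spanning tree of it, and at least $N-1$ edges of that tree are open. Summing (3.1) over the open edges of $Q$ therefore shows that the round closes at least $N-1$ edges of $Q$ in expectation. By Lemma 3.1.2, it makes at most $k(N-1)$ queries.

Let $q_t$ be the number of queries in round $t$, and $c_t$ the number of edges of $Q$ that close in it. Both are zero after termination. We have shown that $\mathbf E[q_t]\le k\,\mathbf E[c_t]$. An edge closes only once, so

$$\mathbf E\Big[\sum_t q_t\Big]\;\le\;k\,\mathbf E\Big[\sum_t c_t\Big]\;\le\;k\,|Q|.\qquad\square$$

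The algorithm needs neither $k$ nor a tree decomposition, and it runs in polynomial time. Indeed, every round chooses some open edge of positive conditional probability. Such an edge has not been queried before, so there are at most $m$ rounds.

### 3.2 The Algorithm Based on a Tree Decomposition

We now apply the count to Algorithm 10 of [Sto22], with its subroutine Algorithm 8. Write $\delta(A)$ for the set of edges of $G$ with exactly one endpoint in $A$, and $x(S)=\sum_{e\in S}x_e$. The algorithm uses a vector $x\in[0,1]^E$ that minimizes $x(E)$ subject to

$$x(\delta(A)\cap G')\ge1\qquad\text{for all }\emptyset\ne A\subsetneq V\text{ and all }G'\text{ in the support of }\mathcal D.\tag{3.2}$$

The indicator vector of a Non-Adaptive strategy is feasible, so $x(E)\le\mathrm{OPT}_{NA}$.

The algorithm also receives a *nice* tree decomposition of width $k$. This means that every node has one of the four types listed below. The root bag is a single vertex. Let $V_u$ be the union of the bags at or below $u$. The call at $u$ returns a partition $(C_v)_{v\in X_u}$ of $V_u$, in which $C_v$ contains $v$ and is connected by found edges.

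> **Algorithm 2: CONNECT$(u)$, from [Sto22]**
>
> Run CONNECT on the children of $u$, and then act according to the type of $u$.
>
> - *Leaf* (empty bag): return the empty partition.
> - *Introduce* (one child, whose bag lacks one vertex $a$ of $X_u$ and is otherwise equal): add the part $C_a=\{a\}$.
> - *Join* (two children, both with bag $X_u$): for each $v\in X_u$, unite the two parts containing $v$.
> - *Forget* (one child, with bag $X_u\cup\{a\}$ and $a\notin X_u$): for $v\in X_u$, let $B_v$ be the set of edges between $C_a$ and $C_v$. A *round* queries one random edge from each $B_v$ of positive weight, choosing $e$ with probability $x_e/x(B_v)$, independently. Repeat rounds until a realized edge is found. Take any $B_v$ in which one was found, and merge $C_a$ into $C_v$.

In the last case, we say that $B_v$ is *contracted*. The only property of the decomposition that we need is immediate from Definition 2.3.1:

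$$\text{a vertex of }V_u\setminus X_u\text{ occurs only in bags strictly below }u.\tag{$*$}$$

Applied to the children of $u$, it shows that an introduced vertex is new, and that the two sides of a Join node share only $X_u$. So each case does return a partition as described, and the call at the root connects $V$.

**Theorem 3.2.1.** *For every $G'$ in the support of $\mathcal D$, the expected number of queries of Algorithm 2 is at most*

$$k\,\big(x(E)+n-1\big)\;\le\;2k\cdot\mathrm{OPT}_{NA}.$$

*Proof of Theorem 3.2.1.* Fix $G'$. Consider a round at a Forget node $u$, and condition on the past. The round makes at most $|X_u|\le k$ queries. Since $C_a\subseteq V_u\setminus X_u$, property $(*)$ shows that $C_a$ misses the root bag and has all its neighbors in $V_u$. Hence $C_a\neq V$, and the sets $B_v$ partition $\delta(C_a)$.

Let $\varphi$ be the probability that the round *fails*, that is, finds no realized edge. The query in $B_v$ succeeds with probability $p_v=x(B_v\cap G')/x(B_v)$, where $p_v=0$ if $x(B_v)=0$. It is the only success with probability $p_v\prod_{w\ne v}(1-p_w)\ge p_v\varphi$, and then $B_v$ is contracted. By (3.2),

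$$\mathbf E[\text{weight contracted in this round}]\;\ge\;\sum_v x(B_v)\,p_v\,\varphi\;=\;\varphi\cdot x(\delta(C_a)\cap G')\;\ge\;\varphi.\tag{3.3}$$

No edge is contracted twice. Indeed, by $(*)$ its endpoint in $C_a$ is later handled only at ancestors of $u$, where both endpoints lie in the same part. Summing (3.3) over all rounds therefore bounds the expected number of failed rounds by $x(E)$.

Each vertex outside the root bag is forgotten once, so there are $n-1$ successful rounds. Finally, both $x(E)$ and $n-1$ are at most $\mathrm{OPT}_{NA}$. □

The second factor of $k$ in [Sto22] comes from singling out one set $B_v$ with realized weight at least $1/k$ and waiting for it to succeed. Inequality (3.3) avoids this loss, and it applies whichever set yields the edge.

## 4 Concluding Remarks & Future Work

The proof of Theorem 3.1.1 uses nothing about $G$ except the number of super-edges. Algorithm 1 is therefore $3$ competitive on planar moldgraphs. It is $2\rho$ competitive whenever every simple minor of $G$ on $N$ vertices has at most $\rho N$ edges.

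The count also applies to the noisy setting of [Sto22], in which each query on a realized edge is answered positively only with probability $p$. Run Algorithm 2 with $x_e=1/p$ for all $e$. The success probabilities now satisfy $x(B_v)\,p_v=|B_v\cap G'|$, and these numbers sum to at least $1$. The same proof gives at most $k(m/p+n-1)$ queries in expectation.

Stouras asks whether the dependence on the treewidth can be reduced to $O(\log k)$. We do not settle this question.

## Appendix A: Learning from Samples

Suppose that $\mathcal D$ is unknown. Draw $s=m^2$ independent samples, impose (3.2) for these graphs only, and let $x$ be the feasible vector for which $(x(E),x_1,\dots,x_m)$ is lexicographically smallest. Run Algorithm 2, storing answers so that no edge is queried twice. If the edges of the current cut that are not known to be absent ever have total weight below $1$, query all remaining edges and stop.

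**Corollary A.1.** *On a fresh graph $G'\sim\mathcal D$, this procedure makes at most $2k\cdot\mathrm{OPT}_{NA}+1$ queries in expectation.*

The proof is the sampling argument of [Cla95, CC05]. It uses Helly's theorem: if finitely many convex sets in $\mathbb R^m$ have empty intersection, then so do some $m+1$ or fewer of them.

*Proof of Corollary A.1.* Let $P_1,\dots,P_{s+1}\subseteq[0,1]^E$ be the feasible regions of the samples and of $G'$. Let $z$ be the smallest point of their intersection in the order above, and let $K$ be the convex set of vectors strictly preceding $z$.

By Helly's theorem, some $m+1$ or fewer of the sets $K,P_1,\dots,P_{s+1}$ have empty intersection. One of them is $K$, because every $P_i$ contains the all-ones vector. So at most $m$ of the regions already force the optimum to be $z$, and removing any other region leaves it unchanged. By symmetry, $x=z\in P_{s+1}$ with probability at least $1-m/(s+1)$.

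If $x\in P_{s+1}$, the fallback is never used and the proof of Theorem 3.2.1 applies, still with $x(E)\le\mathrm{OPT}_{NA}$. Otherwise there are at most $m$ queries, which adds at most $m^2/(s+1)<1$ to the expectation. □
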